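# Exact, Reward-Independent Collapsing of Robust MDPs: Constructions and Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-reward end components prevent value iteration from converging from above. For robust Markov decision processes (RMDPs) with constant supports, Meggendorfer, Weininger, and Wienhöft remove them by a transformation of linear size. We determine how far this extends to RMDPs with closed, $(s,a)$-rectangular uncertainty sets and finite total reward. A *collapse* is an RMDP without zero-reward end components that reproduces the values exactly for all magnitudes of the positive rewards. Its transitions are fixed and its rewards are linear in the original ones.

A collapse always exists, and it can be taken of polynomial size if the branching is bounded. For a *maximizing* agent, a class of uncertainty sets admits polynomial collapses if and only if the question "is some distribution supported in $Z$?" has polynomial monotone circuits. Thus intervals and Kullback–Leibler balls admit them, whereas one polytope with $O(m^2)$ linear constraints forces size $2^{\Omega(\sqrt m)}$. For a *minimizing* agent, all polytopic RMDPs have collapses of quadratic size, but adding one convex quadratic constraint can force size $2^{\Omega(\sqrt m)}$. Both lower bounds allow the collapse to use arbitrary closed uncertainty sets. As a by-product, every simple stochastic game is exactly equivalent to a stopping one of quadratic size.

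## 1 Introduction

**Robust MDPs and End Components.** In an RMDP, an agent picks an action and an adversarial environment picks the successor distribution from an uncertainty set. With non-negative undiscounted rewards, the value is the least fixpoint of the Bellman operator. Larger fixpoints can arise from zero-reward *end components* (ECs), in which play can remain forever without earning anything. Upper bounds computed by value iteration may get stuck at these fixpoints.

**Collapsing.** For ordinary MDPs, the remedy is to remove such ECs in advance (Brázdil et al. 2014; Haddad and Monmege 2018). Meggendorfer, Weininger, and Wienhöft (2025), henceforth MWW, extend this to RMDPs in which all distributions of an uncertainty set have the same support. Their Collapsing lemma gives an RMDP of linear size with the same values and a unique fixpoint. The construction only checks which rewards are zero and copies the others.

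Without constant supports, the states of an EC can have different values, so they cannot be merged. MWW therefore repair the bounds during the iteration. This leaves open whether some other transformation could take the place of merging.

We consider all transformations that keep the values *exact* and are *reward-independent*: the magnitudes of the rewards enter only the new rewards, and do so linearly. Both restrictions are needed for the question to make sense. Without the first, a small stopping probability removes all ECs. Without the second, one can hard-code the values.

**Maximizing Agents.** A collapse exists for arbitrary closed uncertainty sets. Up to a polynomial, its worst-case cost is the monotone circuit complexity of testing which supports the sets allow. The cost is polynomial for several standard families and exponential for polytopes given by inequalities. The lower bound holds even if one only asks for a unique fixpoint, as in the statement of the Collapsing lemma.

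**Minimizing Agents.** For polytopes, the implicit anytime algorithm of MWW covers maximizing but not minimizing total reward. For collapsing, the situation is reversed: every minimizing polytopic RMDP has a collapse of quadratic size. Here the obstacle is curvature. Collapses still exist for all closed sets, although optimal environment policies need not, but a single parabola can make them exponentially large.

**Technical Contribution.** Our constructions add a countdown that forces one player to demonstrate progress. Our lower bounds perturb a subset $Z$ of the rewards and ask whether the value reacts. In a collapse, a small monotone circuit answers this question, however complicated the uncertainty sets are. In the presence of ECs, the answer can be whether $Z$ contains a perfect matching.

**Summary.** The table gives the worst-case size of a collapse of an RMDP of size $N$ with finite values. Size counts transitions and does not charge for describing the uncertainty sets.

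| Uncertainty sets | Maximizing agent | Minimizing agent |
|---|---|---|
| Closed, constant support (MWW) | $O(N)$ | $O(N)$ |
| Closed, at most $d$ successors | $2^{O(d)}N^2$ | $2^{O(d)}N^4$ |
| Intervals, $L^1$ and Wasserstein balls | $N^{O(1)}$ | $O(N^2)$ |
| Polytopes with $O(N)$ constraints | at least $2^{\Omega(N^{1/4})}$ | $O(N^2)$ |
| The same, plus one convex quadratic constraint | at least $2^{\Omega(N^{1/4})}$ | at least $2^{\Omega(N^{1/4})}$ |

In the second row, size $2^{\Omega(d)}$ is necessary in both columns. All lower bounds concern the size of the transformed model, not the time needed to solve an RMDP.

**Related Work.** Condon (1992) makes a simple stochastic game stopping at the price of perturbing its values. Křetínský et al. (2020) discuss the practical drawbacks of this. Other approaches change the iteration instead of the model (Eisentraut et al. 2022; Phalakarn et al. 2020; Křetínský, Meggendorfer, and Weininger 2023).

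The closest recent work is by Heck et al. (2026). For maximizing RMDPs with compact uncertainty sets, they give a modified operator with a unique fixpoint that needs polynomially many oracle calls per update. Theorem 2 shows that no small, reward-independent RMDP can achieve the same effect with ordinary updates. Our Theorem 4 adapts their level-wise analysis of traps to a minimizing agent. Exits from ECs in the related setting of concurrent games are studied by Grobelna, Křetínský, and Weininger (2025).

The ingredients of the countdown are familiar. Ranks are stored in states by Kupferman and Vardi (2001), and they certify least fixpoints of MDPs in Chatterjee et al. (2025). Chatterjee, Jurdziński, and Henzinger (2003) let players select successors of chance vertices for qualitative analysis. We are not aware of an earlier exact, reward-independent elimination of ECs from stochastic games.

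Our explicit lower bounds use the monotone complexity of matching (Cavalar et al. 2025; Rao 2026). Matching also separates monotone linear programs from monotone circuits (de Oliveira Oliveira and Pudlák 2019), and its weighted version is hard for acyclic tropical circuits with scalar gates (Hertrich and Stargalla 2026). These bounds do not apply to collapses directly, since a collapse may have cycles and may optimize over the matching polytope in a single step.

## 2 Preliminaries

We write $p\cdot v=\sum_t p(t)v(t)$. The point mass at $t$ is $e_t$, the indicator vector of $Z$ is $\mathbf 1_Z$, and the all-ones vector is $\mathbf 1$.

**Robust MDP.** An RMDP $\mathcal M$ has a finite state set $S$. Each state has a finite set of actions, and states without actions are *terminal*. Each action $a$ at $s$ has a non-empty closed set $\mathcal P(s,a)$ of distributions on $S$, not necessarily convex. The union of their supports is $\mathrm{Post}(s,a)$.

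The reward $r_x(s,a)$ is a linear form with non-negative coefficients in a vector $x$ of one or more positive parameters. An action has *zero reward* if this form is zero. An ordinary RMDP is brought into this form by giving each positive reward its own parameter. The *size* $|\mathcal M|$ is the total number of states, parameters, non-zero reward coefficients, and triples $(s,a,t)$ with $t\in\mathrm{Post}(s,a)$.

**Objective.** The agent optimizes the expected total reward in direction $\mathrm{opt}\in\{\max,\min\}$. The environment sees the action and optimizes in the opposite direction $\overline{\mathrm{opt}}$. The value is denoted $V_x$. On non-negative vectors that vanish at terminal states, define
$$Q_x(s,a,v)=r_x(s,a)+\overline{\mathrm{opt}}_{p\in\mathcal P(s,a)}\,p\cdot v,\qquad (B_xv)(s)=\mathrm{opt}_a\,Q_x(s,a,v),$$
with $(B_xv)(s)=0$ at terminal states. We omit $x$ when it is fixed. An action is *tight* for a fixpoint $v$ if $Q(s,a,v)=v(s)$. **All RMDPs to be collapsed are assumed to have finite values.**

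**End Components.** A *trap* is a non-empty set $T$ of states together with, for each $s\in T$, an action $a_s$ and a distribution $p_s\in\mathcal P(s,a_s)$ supported in $T$. An RMDP has a zero-reward EC exactly when it has a trap whose actions all have zero reward.

**Lemma 1 (Fixpoints – Proof in App. A).** *Fix non-negative rewards.*

*(a) The value is finite if and only if $Bu\le u$ for some $u$. In that case, $V=\lim_k B^k0$ is a fixpoint and is the least such $u$.*

*(b) If a trap satisfies $v(s)=r(s,a_s)+p_s\cdot v$ at all its states for some vector $v$, then there is a zero-reward EC.*

*(c) Without zero-reward ECs, $B$ has at most one fixpoint.*

By (a), $V_x$ is monotone and positively homogeneous in $x$.

**Problem Statement.** We ask for the smallest size of the following object.

**Definition 1 (Collapse).** Let $\mathcal M'$ be an RMDP with finite values and with the same parameters and direction as $\mathcal M$. Suppose that each state $s$ of $\mathcal M$ has a representative $s'$ in $\mathcal M'$ such that $V'_x(s')=V_x(s)$ for all positive $x$. Then $\mathcal M'$ is

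- a *collapse* of $\mathcal M$ if it has no zero-reward EC;
- a *weak collapse* of $\mathcal M$ if $B'_x$ has a unique fixpoint for every positive $x$.

Every collapse is a weak collapse by Lemma 1. The construction of MWW is a collapse once its sink is regarded as terminal.

**Monotone Circuits.** A monotone circuit is an acyclic circuit of binary AND and OR gates.

**Definition 2 (Support Test).** Let $U$ be a non-empty closed set of distributions on a finite set $D$. For $Z\subseteq D$, put $f_U(Z)=1$ if some $p\in U$ is supported in $Z$, and $f_U(Z)=0$ otherwise. Let $\mathrm{mc}(U)$ be the least number of gates in a monotone circuit for $f_U$.

Under constant support, $f_U$ is a single conjunction. In general, $\mathrm{mc}(U)\le |D|2^{|D|}$. We use two known results.

- **Thresholds** (Beimel and Weinreb 2006). Every function $[\sum_{i\in Z}w_i\ge\theta]$ of $d$ variables with weights $w_i\ge0$ has monotone circuits of size $d^{O(1)}$.
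- **Matching** (Rao 2026, Cor. 2, as stated in Kardeş 2026, Eq. (2)). Monotone circuits deciding whether $Z\subseteq[m]\times[m]$ contains a perfect matching have size $2^{\Omega(\sqrt m)}$. This improves the bound $2^{m^{1/3-o(1)}}$ of Cavalar et al. (2025, Thm. 1).

## 3 Collapsing with a Countdown

We give the agent a counter. Before each zero-reward transition, one successor is *designated*. The counter decreases if that successor is drawn and is reset otherwise. If it expires, play stops with a payoff that is bad for the agent.

The environment must give the designated successor positive probability, so the agent cannot be allowed to choose it alone. The two players select it together by walking down a circuit for the support test.

Fix $\eta>0$ such that, for the uncertainty set $U$ of every zero-reward action,

- **(E1)** every successor $t$ has some $p\in U$ with $p(t)\ge\eta$;
- **(E2)** for every $p\in U$, some $p'\in U$ is supported in $\{t: p(t)\ge\eta\}$.

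Such an $\eta$ exists by compactness (App. B).

**Definition 3 (Countdown).** Let $n=|S|$. The RMDP $\mathsf{COUNT}(\mathcal M)$ has states $(s,k)$ for $s\in S$ and $0\le k\le n$. They are terminal if $s$ is terminal. For the other $s$:

- If $\mathrm{opt}=\max$, then $(s,0)$ is terminal. If $\mathrm{opt}=\min$, it moves to a new terminal state with reward $R(x)$, a given non-zero linear form.
- At $(s,k)$ with $k\ge1$, each positive-reward action of $s$ is copied, with every successor $t$ replaced by $(t,n)$.
- At $(s,k)$ with $k\ge1$, each zero-reward action $a$ leads to the output of a fresh copy of a smallest circuit for $f_{\mathcal P(s,a)}$.

The nodes of these circuits are states whose actions have zero reward:

- At an AND gate, the agent chooses one of the two children.
- At an OR gate, the environment does. Its uncertainty set consists of two point masses.
- At input $t$, the environment chooses $p\in\mathcal P(s,a)$ with $p(t)\ge\eta$. Outcome $t$ leads to $(t,k-1)$, and every other outcome $t'$ leads to $(t',n)$.

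Call a fixpoint $W$ *pessimal* if the following holds. For $\mathrm{opt}=\max$, $Bu\le u$ implies $W\le u$. For $\mathrm{opt}=\min$, $u\le Bu$ implies $u\le W$.

**Lemma 2 (Countdown).** *Suppose that $B_x$ has a pessimal fixpoint $W_x$ for every positive $x$, with $W_x\le R(x)$ if $\mathrm{opt}=\min$. Then $\mathsf{COUNT}(\mathcal M)$ has no zero-reward EC, its values are finite, and its value at $(s,n)$ is $W_x(s)$.*

*Proof Sketch – Full Proof in App. B.* The counter decreases with positive probability in every zero-reward round, which excludes zero-reward ECs. By (E2), the environment can always keep an optimal distribution available. Pessimality gives a ranking of the states that lets the agent stay ahead of the counter. ∎

For a maximizing agent, the value is pessimal by Lemma 1(a). Counting the transitions in Definition 3 gives our first result.

**Theorem 1 (Collapsing – Maximizing).** *Every maximizing RMDP with closed uncertainty sets and finite values has a collapse of size*
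$$O\Big(|S|\cdot\Big(|\mathcal M|+\sum_{s,a}\big(\mathrm{mc}(\mathcal P(s,a))+|\mathrm{Post}(s,a)|^2\big)\Big)\Big).$$
*Each of its uncertainty sets consists of at most two point masses, or is a copy of an original set with at most one added constraint $p(t)\ge\eta$.*

**Corollary 1 (Standard Uncertainty Sets – Proof in App. B).** *Maximizing RMDPs with finite values whose uncertainty sets are given by intervals, or by $L^1$, Kullback–Leibler, $\chi^2$, or Wasserstein balls, have collapses of polynomial size.*

A simple stochastic game is *stopping* if every pair of strategies reaches a sink almost surely.

**Corollary 2 (Exact Stopping Games – Proof in App. B).** *For every simple stochastic game with $n$ vertices, there is a stopping simple stochastic game with $O(n^2)$ vertices in which each original vertex has a copy of exactly the same value.*

## 4 Connection between Collapses and Monotone Circuits

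We now show that the circuits in Theorem 1 cannot be avoided.

**Example 1 (Exit or Retry).** Let $U$ be a closed set of distributions on $D$. The maximizing RMDP $\mathcal M_U$ has a state $s$ with one zero-reward action, whose uncertainty set is $U$. At each $t\in D$, the agent either terminates with reward $x_t$ or returns to $s$ with reward zero. The size is $O(|D|)$.

By Lemma 1(a), $V_x(s)$ is the least $\lambda$ with $\min_{p\in U}\sum_tp(t)\max(x_t,\lambda)\le\lambda$. This inequality says that some $p$ is supported in $\{t:x_t\le\lambda\}$. Hence
$$V_x(s)=\min_{p\in U}\ \max_{t\in\operatorname{supp}p}x_t .$$
In particular, for $0<\varepsilon<1$,
$$V_{\mathbf 1-\varepsilon\mathbf 1_Z}(s)<V_{\mathbf 1}(s)\iff f_U(Z)=1. \tag{1}$$

When the fixpoint is unique, a condition like the left side of (1) is always easy to compute.

**Lemma 3 (Sensitivity).** *Let $\mathcal M'$ be a maximizing RMDP whose Bellman operator has a unique fixpoint for every positive $x$, and let $s'$ be a state. For all sufficiently small $\varepsilon>0$, the function*
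$$Z\mapsto\big[V'_{\mathbf 1-\varepsilon\mathbf 1_Z}(s')<V'_{\mathbf 1}(s')\big]$$
*has a monotone circuit of size $O(|\mathcal M'|^2)$.*

*Proof Sketch – Full Proof in App. C.* The worst-case expectation is concave. So if it ignores small decreases of several coordinates separately, it ignores a small joint decrease. Each uncertainty set therefore acts like one OR gate. Uniqueness of the fixpoint ensures that all decreases arise by propagation through these gates. ∎

Let $U_m$ be the polytope of distributions on $[m]\times[m]$ with both marginals uniform. It describes two components with known behaviour and unknown correlation, using $m^2$ inequalities and $2m$ equations.

**Theorem 2 (Lower Bound – Maximizing).** *Every weak collapse of $\mathcal M_U$, with arbitrary closed uncertainty sets, has size $\Omega(\sqrt{\mathrm{mc}(U)})$. This is $2^{\Omega(\sqrt m)}$ for $U=U_m$, and $2^{\Omega(d)}$ for some polytopes on $d$ successors.*

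*Proof.* The first claim follows from (1) and Lemma 3. By the Birkhoff–von Neumann theorem, $f_{U_m}(Z)=1$ exactly when $Z$ contains a perfect matching. This gives the second claim.

For the third, every non-constant monotone function is a support test: take the convex hull of the uniform distributions on its minimal accepted sets. There are at least $2^{\binom d{\lfloor d/2\rfloor}}-1$ such functions for $d\ge2$, and only $(g+d)^{O(g)}$ circuits with at most $g$ gates. So some function needs $2^{\Omega(d)}$ gates. ∎

Theorems 1 and 2 combine into a characterization.

**Corollary 3 (Polynomial Collapses).** *Let $\mathcal U$ be a class of closed uncertainty sets that contains the deterministic transitions. Consider the maximizing RMDPs with finite values whose sets belong to $\mathcal U$, up to renaming successors. The following are equivalent:*

1. *They have collapses of polynomial size.*
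2. *They have weak collapses of polynomial size.*
3. *On $\mathcal U$, $\mathrm{mc}(U)$ is bounded by a polynomial in the number of successors.*

## 5 Minimizing Agents

A minimizing agent is content to circle forever at zero cost. Now the environment has to demonstrate progress.

**Polytopic Uncertainty Sets.** The environment can choose the distribution and the designated probability mass in one move, so no circuit is needed. Let $\eta>0$ be a lower bound on the positive coordinates of all vertices. Replace the polytope $U$ of a zero-reward action by
$$U^\eta=\Big\{(y,q): y\ge0,\ q\ge0,\ y+q\in U,\ \textstyle\sum_tq(t)=\eta\Big\}. \tag{2}$$
The mass $q$ decreases the counter and the mass $y$ resets it.

**Theorem 3 (Collapsing – Minimizing, Polytopic – Proof in App. D).** *Every minimizing polytopic RMDP with finite values has a polytopic collapse of size $O(|S|\cdot|\mathcal M|)$. For rational polytopes given by inequalities, it can be computed in polynomial time in the same representation.*

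**Arbitrary Closed Uncertainty Sets.** With a curved set, the environment may do better and better by leaving an EC more and more slowly. We add the limits of this behaviour as moves. For $Y\subseteq\mathrm{Post}(s,a)$, define
$$K(s,a,Y)=\text{closure of }\{p(\,\cdot\mid S\setminus Y): p\in\mathcal P(s,a),\ p(Y)<1\}. \tag{3}$$

**Theorem 4 (Collapsing – Minimizing, Closed).** *Every minimizing RMDP with closed uncertainty sets, finite values, and at most $d$ successors per action has a collapse of size $2^{O(d)}|\mathcal M|^4$.*

*Proof Sketch – Full Proof in App. D.* The agent names a set $Y$ along with each zero-reward action. The environment either moves into $Y$ and decreases a counter, or plays a distribution from (3) and resets it. The original value becomes the pessimal fixpoint of this RMDP, so Lemma 2 applies. ∎

This is an existence statement. We do not give an algorithm for computing the sets (3).

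**The Cost of Curvature.** The next example attaches the parabola from Example 1 of MWW to our exit-or-retry RMDP.

**Example 2 (One Parabola).** The minimizing RMDP $\widehat{\mathcal M}_U$ has the states of $\mathcal M_U$, including a terminal state $\bot$. It has one more state $g$, which terminates with reward $x_0$. The uncertainty set at $s$ becomes
$$\widehat U=\{(1-\alpha-\beta)p+\alpha e_g+\beta e_\bot:\ p\in U,\ \alpha\ge0,\ \beta\ge\alpha^2,\ \alpha+\beta\le1\}.$$
For $U=U_m$, this set is defined by $O(m^2)$ linear constraints and the convex constraint $\alpha^2\le\beta$.

Start from $x=\mathbf 1$ and raise $x_0$ and all $x_t$ with $t\in Z$ by $\varepsilon$. In App. D we show that $V_{\mathbf 1}(s)=1$ and that the new value is
$$V_x(s)=\begin{cases}1+\varepsilon&\text{if }f_U(Z)=1,\\ 1+O(\varepsilon^2)&\text{if }f_U(Z)=0.\end{cases} \tag{4}$$

Here the support test appears in the derivative of the value. We need a first-order counterpart of Lemma 3.

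**Lemma 4 (First-Order Sensitivity – Proof in App. D).** *Let $\mathcal M'$ be a minimizing RMDP with finite values and no zero-reward EC, and let $s'$ be a state. For every set $Z$ of parameters, the limit*
$$\lim_{\varepsilon\downarrow0}\big(V'_{\mathbf 1+\varepsilon\mathbf 1_Z}(s')-V'_{\mathbf 1}(s')\big)/\varepsilon$$
*exists. A monotone circuit of size $O(|\mathcal M'|^2)$ decides from $Z$ whether it is positive.*

**Theorem 5 (Lower Bound – Minimizing).** *Every collapse of $\widehat{\mathcal M}_U$, with arbitrary closed uncertainty sets, has size $\Omega(\sqrt{\mathrm{mc}(U)})$. This is $2^{\Omega(\sqrt m)}$ for $U=U_m$, and $2^{\Omega(d)}$ for some polytopes $U$ on $d$ successors.*

*Proof.* Apply Lemma 4 to the representative of $s$, and fix the input for $x_0$ to true. By (4), the circuit computes $f_U$. The bounds on $\mathrm{mc}(U)$ are those in the proof of Theorem 2. ∎

Unlike Theorem 2, this theorem does not cover weak collapses.

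## 6 Conclusion

For closed uncertainty sets and finite total reward, exact and reward-independent collapsing does not require constant supports. Without them, however, its worst-case cost is exponential in the number of successors. For a maximizing agent, the cause is the combinatorics of the supports. For a minimizing agent, every polytope is cheap and one curved constraint can be expensive. We have not determined the cost of weak collapses for a minimizing agent, or of $L^p$ balls with $1<p<\infty$ and unbounded branching.

## A Extended Preliminaries

The arguments for Lemma 1 are standard; compare Bertsekas and Tsitsiklis (1991) and Eisentraut et al. (2022).

**Proof of Lemma 1.** (a) The vector $B^k0$ is the value of the $k$-step game, so $V\ge L:=\lim_kB^k0$. Suppose $Bu\le u$. If the minimizing side plays greedily for $u$, then the accumulated reward plus $u$ at the current state is a supermartingale. Hence $V\le u$. Conversely, if $V$ is finite, then $L$ is finite and is a fixpoint by continuity. Taking $u=L$ gives $V=L$.

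(b) The distributions $p_s$ define a Markov chain on the trap. Average the equations over the stationary distribution of a recurrent class. The terms with $v$ cancel, so all rewards in this class are zero.

(c) Let $u,v$ be fixpoints with $\delta=\max(u-v)>0$, and let $T$ be the set where this maximum is attained. At each $s\in T$, choose $a_s$ and $p_s$ as follows. If $\mathrm{opt}=\max$, take $a_s$ tight for $u$ and $p_s$ minimizing $p\cdot v$. If $\mathrm{opt}=\min$, take $a_s$ tight for $v$ and $p_s$ maximizing $p\cdot u$. In both cases,
$$u(s)\le r(s,a_s)+p_s\cdot u,\qquad v(s)\ge r(s,a_s)+p_s\cdot v .$$
Thus $\delta\le p_s\cdot(u-v)\le\delta$. Both inequalities are therefore equalities, and $p_s$ is supported in $T$. By (b), there is a zero-reward EC. ∎

**Marking.** Both lower bounds use the following procedure on an RMDP $\mathcal M'$. Fix a non-empty set of actions $A^*(s)$ at each non-terminal state, and a set $\mathrm{Dep}(s,a)\subseteq\mathrm{Post}(s,a)$ for each of them. Given a set $Z$ of parameters, start with no marked state. In each round, mark every non-terminal $s$ such that, for all $a\in A^*(s)$,

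- the reward of $a$ involves a parameter in $Z$, or
- $\mathrm{Dep}(s,a)$ contains a marked state.

The process stabilizes after at most $|\mathcal M'|$ rounds. Each round is a monotone circuit with $O(|\mathcal M'|)$ gates. So a monotone circuit of size $O(|\mathcal M'|^2)$ decides from $Z$ whether a given state is eventually marked.

## B Details for Section 3

**Choice of $\eta$.** Condition (E1) holds for all small $\eta$. For (E2), let $D$ be the successor set of $U$. For each $Z\subseteq D$ with $f_U(Z)=0$, compactness gives $\gamma_Z=\min_{p\in U}p(D\setminus Z)>0$. Take $\eta<\gamma_Z/|D|$ for all such $U$ and $Z$. Given $p\in U$, the set $Z=\{t:p(t)\ge\eta\}$ satisfies $p(D\setminus Z)\le|D|\eta$. Hence $f_U(Z)=1$.

**Proof of Lemma 2.** Fix $x$ and write $W=W_x$.

*Step 1: No zero-reward EC.* The circuits are acyclic, so a zero-reward trap contains a state $(s,k)$. Choose one with $k$ least. Then $k\ge1$, since $(s,0)$ has no zero-reward action. Following the trap through the circuit leads to an input $t$. Its distribution gives positive probability to $(t,k-1)$, a contradiction.

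*Step 2: Escaping from a set.* Let $P_0=\{s:W(s)=0\}$ if $\mathrm{opt}=\max$, and let $P_0$ be the set of terminal states otherwise. We claim that every non-empty $T\subseteq S\setminus P_0$ contains a state with a tight action that has positive reward or has no distribution supported in $T$.

Suppose not, and let $\mathrm{opt}=\max$. Put $\lambda=\max_TW>0$. Obtain $u$ from $W$ by subtracting $\delta>0$ on $T_\lambda=\{s\in T:W(s)=\lambda\}$. For small $\delta$, we have $u\ge0$, and $u\le\lambda-\delta$ throughout $T$.

Consider an action $a$ at $s\in T_\lambda$. If it is not tight, then $Q(s,a,u)\le Q(s,a,W)\le\lambda-\delta$ for small $\delta$. If it is tight, it has zero reward and a distribution supported in $T$, so again $Q(s,a,u)\le\lambda-\delta$. Outside $T_\lambda$, we have $Bu\le BW=W=u$. Thus $Bu\le u$, contradicting pessimality.

For $\mathrm{opt}=\min$, take $\lambda=\min_TW$ and add $\delta$ on $T_\lambda$. The reversed inequalities give $u\le Bu$, again a contradiction.

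Applying the claim repeatedly, enumerate $S\setminus P_0$ as $s_1,s_2,\dots$ and put $P_j=P_0\cup\{s_1,\dots,s_j\}$. Each $s_j$ has a tight action $a_j$ that has positive reward, or all of whose distributions give positive probability to $P_{j-1}$.

*Step 3: A candidate fixpoint.* Evaluate the Bellman equations of $\mathsf{COUNT}(\mathcal M)$ for $k=0,1,\dots,n$, substituting $W(t)$ whenever a transition resets to $(t,n)$. This evaluation is acyclic. Let $w_k(s)$ be the result at $(s,k)$. If $w_n=W$, the results form a fixpoint. By Step 1 and Lemma 1, that fixpoint is the value. It remains to show $w_n=W$.

Let $\mathrm{opt}=\max$. Consider the circuit of a zero-reward action $a$ at $(s,k)$, and let $y_t$ be the result at input $t$. Its OR gates compute minima and its AND gates compute maxima. The output is therefore at most $\lambda$ exactly when the Boolean circuit accepts $\{t:y_t\le\lambda\}$. So the output equals
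$$\min_{p\in\mathcal P(s,a)}\ \max_{t\in\operatorname{supp}p}y_t. \tag{5}$$

*Step 4: $w_k\le W$.* This is clear for $k=0$. Let $k\ge1$. A positive-reward action evaluates to $Q(s,a,W)\le W(s)$. For a zero-reward action, let $p$ minimize $p\cdot W$ and take $p'$ from (E2). The distribution $p$ is available at every input $t\in\operatorname{supp}p'$. Since $w_{k-1}\le W$, all these inputs satisfy $y_t\le p\cdot W\le W(s)$. By (5), so does the output.

*Step 5: $w_k=W$ on $P_j$ whenever $k\ge j$.* We use induction on $j$. On $P_0$, both sides are zero. Consider $s_j$ and $k\ge j$. If $a_j$ has positive reward, it evaluates to $W(s_j)$. Otherwise, every support in (5) contains some $t\in P_{j-1}$. For such $t$, we have $w_{k-1}(t)=W(t)$. So $y_t$ is the minimum of $p\cdot W$ over a subset of $\mathcal P(s_j,a_j)$, which is at least $W(s_j)$. Together with Step 4, this gives $w_k(s_j)=W(s_j)$. Since there are at most $n$ states $s_j$, we conclude $w_n=W$.

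For $\mathrm{opt}=\min$, exchange minima and maxima and reverse the inequalities between values in Steps 3–5. The base case $w_0\ge W$ holds by the choice of $R$. ∎

**Proof of Corollary 1.** Let $q$ be the centre of a ball and $\rho$ its radius. For $Z\neq\emptyset$, the support tests are as follows.

| Uncertainty set | $f_U(Z)=1$ if and only if |
|---|---|
| $l_t\le p(t)\le u_t$ for all $t$ | $Z\supseteq\{t:l_t>0\}$ and $\sum_{t\in Z}u_t\ge1$ |
| $\lVert p-q\rVert_1\le\rho$ | $q(Z)\ge1-\rho/2$ |
| $\sum_t p(t)\ln(p(t)/q(t))\le\rho$ | $q(Z)\ge e^{-\rho}$ |
| $\sum_t(p(t)-q(t))^2/q(t)\le\rho$ | $q(Z)\ge1/(1+\rho)$ |
| Transport cost at most $\rho$, with costs $c_{ij}$ | $\sum_iq(i)\min_{j\in Z}c_{ij}\le\rho$ |

In the third and fourth rows, the closest distribution supported in $Z$ is $q(\cdot\mid Z)$ by Jensen's inequality. Reverse Kullback–Leibler balls on the support of $q$ have constant support.

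In the last row, sort the costs $c_{ij}$ for each $i$. Then $\min_{j\in Z}c_{ij}$ is the largest cost minus a non-negative combination of the disjunctions "$Z$ contains one of the $k$ cheapest targets of $i$".

Every test is thus built from polynomially many AND and OR gates and one weighted threshold. The result of Beimel and Weinreb and Theorem 1 finish the proof. ∎

**Proof of Corollary 2.** View the game as a maximizing RMDP. A max vertex has two deterministic actions. A min vertex has one action whose set consists of two point masses. A chance vertex has one action whose set consists of a fair coin. The 0-sink is terminal, and the 1-sink moves to it with reward $x_1$.

The choice $\eta=1/2$ satisfies (E1) and (E2). Each circuit has at most one gate, and each input makes a deterministic move or tosses a fair coin. So $\mathsf{COUNT}(\mathcal M)$ is a simple stochastic game with $O(n^2)$ vertices, whose 1-sinks are the states paying $x_1$. By Lemma 2, it has the required values and no EC among its non-sink vertices. Hence it is stopping. ∎

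## C Details for Section 4

**Proof of Lemma 3.** Let $n$ be the number of states of $\mathcal M'$, and put $v=V'_{\mathbf 1}$. Let $A^*(s)$ consist of the actions that are tight for $v$.

For such an action, the function $h(u)=\min_{p\in\mathcal P(s,a)}p\cdot u$ is monotone and concave on $\mathbb R^n$. Define
$$\mathrm{Dep}(s,a)=\{t: h(v-\theta e_t)<h(v)\text{ for all }\theta>0\}\subseteq\mathrm{Post}(s,a).$$
Choose one $\theta>0$ such that $h(v-\theta e_t)=h(v)$ for all tight actions and all $t\notin\mathrm{Dep}(s,a)$. The vector $v-\frac\theta n\sum_{t\notin\mathrm{Dep}(s,a)}e_t$ is a convex combination of $v$ and these vectors $v-\theta e_t$. Concavity and monotonicity give
$$h(u)=h(v)\quad\text{whenever } v-\tfrac\theta n\mathbf 1\le u\le v\text{ and }u=v\text{ on }\mathrm{Dep}(s,a). \tag{6}$$

Take $0<\varepsilon<1$ with $\varepsilon\max v\le\theta/n$. Fix $Z$, and let $\tilde B$ and $\tilde v$ be the Bellman operator and the value at $x=\mathbf 1-\varepsilon\mathbf 1_Z$. Monotonicity and homogeneity give $(1-\varepsilon)v\le\tilde v\le v$. We show that $\tilde v(s)<v(s)$ exactly when the procedure of App. A marks $s$. This proves the lemma.

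*Marked states lose value.* We use induction on the round in which $s$ is marked. An action that is not tight is already worth less than $v(s)$, and its worth does not increase. A tight action either loses reward or has a state $t\in\mathrm{Dep}(s,a)$ with $\tilde v(t)<v(t)$. In the latter case, $h(\tilde v)<h(v)$. So every action is now worth less than $v(s)$.

*Unmarked states keep their value.* Let $u$ equal $\tilde v$ on the marked states and $v$ elsewhere, so that $\tilde v\le u\le v$. On marked states, $\tilde Bu\ge\tilde B\tilde v=u$. An unmarked non-terminal state $s$ has a tight action whose reward is unchanged and whose set $\mathrm{Dep}(s,a)$ is unmarked. By (6), $(\tilde Bu)(s)\ge v(s)=u(s)$.

Thus $u\le\tilde Bu$. Since $\tilde Bv\le v$, the iterates of $\tilde B$ from $u$ increase and stay below $v$. Their limit is a fixpoint, which equals $\tilde v$ by uniqueness. Hence $\tilde v\ge u$, and $\tilde v=v$ on the unmarked states. ∎

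## D Details for Section 5

### Polytopic Uncertainty Sets – Theorem 3

Let $n=|S|$. Use states $(s,k)$ for $0\le k\le n$, terminal if $k=0$ or $s$ is terminal. Copy positive-reward actions with successors $(t,n)$. A zero-reward action at $(s,k)$ gets the set (2), where $y(t)$ leads to $(t,n)$ and $q(t)$ leads to $(t,k-1)$. Every zero-reward step decreases the counter with probability $\eta$, so there is no zero-reward EC.

As in the proof of Lemma 2, evaluate the equations level by level, substituting $V$ at resets. Call the results $w_k$. By Lemma 1, it suffices to show $w_n=V$. Induction gives $w_k\le V$.

Let $P_0=\{s:V(s)=0\}$. We claim that every non-empty $T\subseteq S\setminus P_0$ contains a state $s$ with the following property: each zero-reward action of $s$ has a vertex $p$ with $p\cdot V\ge V(s)$ that is not supported in $T$.

Suppose not. Put $\lambda=\max_TV$, and obtain $u$ from $V$ by subtracting a small $\delta>0$ at the states of $T$ with value $\lambda$. Each such state has a zero-reward action all of whose vertices satisfy $p\cdot V<\lambda$ or are supported in $T$. There are finitely many vertices, so for small $\delta$ they all satisfy $p\cdot u\le\lambda-\delta$. At all other states, $Bu\le V=u$. Hence $Bu\le u$, contradicting Lemma 1(a).

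Use the claim to define $s_j$ and $P_j$ as before. We show by induction on $j$ that $w_k=V$ on $P_j$ for $k\ge j$. This is clear on $P_0$. Each zero-reward action of $s_j$ has a vertex $p$ with $p\cdot V\ge V(s_j)$ and $p(t)\ge\eta$ for some $t\in P_{j-1}$. The choice $q=\eta e_t$, $y=p-q$ evaluates to $p\cdot V$. Positive-reward actions evaluate to $Q(s_j,a,V)\ge V(s_j)$. Thus $w_k(s_j)=V(s_j)$, and $w_n=V$ follows.

The size bound is immediate. For rational inequalities, Cramer's rule gives a valid $\eta$ of polynomial bit length without enumerating vertices. The set (2) is then an explicit linear system of polynomial size. ∎

### Closed Uncertainty Sets – Theorem 4

*Step 1: An intermediate RMDP.* Let $n=|S|$. The minimizing RMDP $\mathcal M_1$ has states $(s,k)$ for $0\le k\le n$, terminal if $k=0$ or $s$ is terminal. Positive-reward actions are copied with successors $(t,n)$. For each zero-reward action $a$ and each $Y\subseteq\mathrm{Post}(s,a)$, there is a zero-reward action $(a,Y)$. Its uncertainty set consists of

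- the point masses at $(t,k-1)$ for $t\in Y$, and
- the distributions in $K(s,a,Y)$, placed on the states $(t,n)$.

This set is closed and non-empty, and it has at most $d$ successors. Let $B_1$ be the Bellman operator of $\mathcal M_1$.

For a vector $v$ on $S$, put $c_0[v]=0$. For $k\ge1$ and non-terminal $s$, let $c_k[v](s)$ be the minimum of the numbers $Q(s,a,v)$ over positive-reward actions and the numbers
$$\max\Big(\max_{t\in Y}c_{k-1}[v](t),\ \max_{\kappa\in K(s,a,Y)}\kappa\cdot v\Big)$$
over the pairs $(a,Y)$. Empty maxima, and entries at terminal states, are zero. The vector $c_k[v]$ is monotone in both $k$ and $v$. Taking $Y=\emptyset$ shows $c_k[v]\le Bv$.

*Step 2: $c_n[V]=V$.* We already have $c_n[V]\le V$. Fix $\lambda>0$ and put $X_k=\{s:c_k[V](s)\ge\lambda\}$. These sets increase, and each is obtained from the previous one by the same rule. So $X_n=X_{n+1}$. Suppose that $T=\{s:V(s)\ge\lambda\}\setminus X_n$ is non-empty.

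For $s\in T$, we have $c_{n+1}[V](s)<\lambda$, while $Q(s,a,V)\ge\lambda$ for every action $a$. So $s$ has a pair $(a,Y)$ with $Y\cap X_n=\emptyset$ and $\max_{\kappa\in K(s,a,Y)}\kappa\cdot V<\lambda$. Choose $\lambda'\in(0,\lambda)$ above these finitely many maxima and above all entries of $V$ that are smaller than $\lambda$.

Let $u=\lambda'$ on $T$ and $u=V$ elsewhere. Then $u\le V$, and $u\le\lambda'$ outside $X_n$. Take $s\in T$ with its pair $(a,Y)$, and any $p\in\mathcal P(s,a)$. We have $u\le\lambda'$ on $Y$. If $p(Y)<1$, the conditional expectation of $u$ outside $Y$ is also at most $\lambda'$. Thus $p\cdot u\le\lambda'$, and $Bu\le u$ on $T$. Elsewhere, $Bu\le V=u$. This contradicts Lemma 1(a).

So $T$ is empty for every $\lambda$, and $c_n[V]=V$. Consequently, $W(s,k)=c_k[V](s)$ is a fixpoint of $B_1$.

*Step 3: $W$ is pessimal.* Let $u\le B_1u$ and put $v=u(\cdot,n)$. Induction gives $u(\cdot,k)\le c_k[v]$, and in particular $v\le c_n[v]$. It suffices to prove $v\le V$, since then $u\le W$.

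Suppose $\delta=\max(v-V)>0$, and let $T$ be the set where this maximum is attained. Put $\lambda=\min_Tv>0$ and $T_\lambda=\{s\in T:v(s)=\lambda\}$. On $T_\lambda$, we have $V=\lambda-\delta$. Choose $s\in T_\lambda$ and $k$ with $c_k[v](s)\ge\lambda$ such that $k$ is as small as possible. Then $1\le k\le n$. Let $a$ be tight for $V$ at $s$.

If $a$ has positive reward $r$, then some $p\in\mathcal P(s,a)$ satisfies $r+p\cdot v\ge\lambda$, while $r+p\cdot V\le\lambda-\delta$. Since $v-V\le\delta$, the distribution $p$ is supported in $T$ and $r+p\cdot v=\lambda$. This is impossible, because $v\ge\lambda$ on $T$.

If $a$ has zero reward, take $Y=T_\lambda\cap\mathrm{Post}(s,a)$. By the choice of $k$, we have $c_{k-1}[v]<\lambda$ on $Y$. So some $\kappa\in K(s,a,Y)$ satisfies $\kappa\cdot v\ge\lambda$. Every $p\in\mathcal P(s,a)$ satisfies $p\cdot V\le\lambda-\delta$, and $V=\lambda-\delta$ on $Y$. Conditioning on $S\setminus Y$ and taking limits gives $\kappa\cdot V\le\lambda-\delta$. As before, $\kappa$ is supported in $T$ and $\kappa\cdot v=\lambda$. But $\kappa$ gives no mass to $T_\lambda$, and $v>\lambda$ on $T\setminus T_\lambda$. This is again a contradiction.

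*Step 4: Removing the ECs.* We have $W_x(s,k)\le V_x(s)\le R(x)$ for $R(x)=(1+\max V_{\mathbf 1})\sum_ix_i$. By Lemma 2, $\mathsf{COUNT}(\mathcal M_1)$ is a collapse of $\mathcal M$. The RMDP $\mathcal M_1$ has $O(n^2)$ states and size $O(n2^d|\mathcal M|)$, and its support tests need at most $d2^d$ gates. The collapse therefore has size $2^{O(d)}n^3|\mathcal M|$. ∎

### The Value in Example 2 – Equation (4)

By Lemma 1(a), $V_x(s)$ is the least $\lambda\ge0$ such that, for all admissible $p,\alpha,\beta$,
$$(1-\alpha-\beta)\sum_tp(t)\min(x_t,\lambda)+\alpha x_0-\lambda\le0. \tag{7}$$
In particular, $V_x(s)\le\max_ix_i$.

Suppose that $x_0\ge\mu$ and that some $p\in U$ is supported in $\{t:x_t\ge\mu\}$. For $\lambda<\mu$ and $\beta=\alpha^2$, the left side of (7) equals $\alpha(x_0-\lambda)-\alpha^2\lambda$. This is positive for small $\alpha>0$, so $V_x(s)\ge\mu$. Taking $\mu=1$ gives $V_{\mathbf 1}(s)=1$. Taking $\mu=1+\varepsilon$ gives the first case of (4).

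If $f_U(Z)=0$, then $\gamma=\min_{p\in U}p(D\setminus Z)>0$. Let $\varepsilon\le1/2$ and $\lambda=1+2\varepsilon^2/\gamma$. Then $\sum_tp(t)\min(x_t,\lambda)\le\lambda-2\varepsilon^2$ for all $p\in U$. The left side of (7) is at most
$$-2\varepsilon^2+\alpha(\varepsilon+2\varepsilon^2)-\beta(1-2\varepsilon^2)\ \le\ -2\varepsilon^2+2\alpha\varepsilon-\tfrac12\alpha^2\ =\ -\tfrac12(\alpha-2\varepsilon)^2\ \le\ 0 .$$
Hence $1\le V_x(s)\le1+2\varepsilon^2/\gamma$. ∎

### First-Order Sensitivity – Lemma 4

Put $v=V'_{\mathbf 1}$. Define a minimizing RMDP $\mathcal M^*$ on the same states. It keeps the actions $A^*(s)$ that are tight for $v$. Its set $\mathcal P^*(s,a)$ consists of the maximizers of $p\cdot v$ in $\mathcal P(s,a)$. Its rewards are $r_{\mathbf 1_Z}(s,a)$, and nothing else in $\mathcal M^*$ depends on $Z$.

Every choice available in $\mathcal M^*$ satisfies $v(s)=r_{\mathbf 1}(s,a)+p\cdot v$. By Lemma 1(b), a trap of $\mathcal M^*$ would give a zero-reward EC of $\mathcal M'$. So $\mathcal M^*$ has no trap at all. By Lemma 1(c), its Bellman operator $B^*$ has at most one fixpoint.

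Let $z_\varepsilon=(V'_{\mathbf 1+\varepsilon\mathbf 1_Z}-v)/\varepsilon$. Monotonicity and homogeneity give $0\le z_\varepsilon\le v$. Take any sequence $\varepsilon\to0$ along which $z_\varepsilon$ converges, with limit $z$. Along this sequence, for every tight action,
$$\frac{\max_{p\in\mathcal P(s,a)}p\cdot(v+\varepsilon z_\varepsilon)-\max_{p\in\mathcal P(s,a)}p\cdot v}{\varepsilon}\ \longrightarrow\ \max_{p\in\mathcal P^*(s,a)}p\cdot z .$$
For the lower estimate, insert any $p\in\mathcal P^*(s,a)$. For the upper estimate, let $p_\varepsilon$ attain the first maximum. The quotient is at most $p_\varepsilon\cdot z_\varepsilon$, and all accumulation points of $p_\varepsilon$ lie in $\mathcal P^*(s,a)$.

For small $\varepsilon$, actions outside $A^*(s)$ do not attain the minimum in the perturbed Bellman equation. Subtracting the equation for $v$, dividing by $\varepsilon$, and passing to the limit gives $z=B^*z$. This fixpoint is unique, so $z_\varepsilon\to z$ as $\varepsilon\downarrow0$. By Lemma 1(a), $z=\lim_k(B^*)^k0$.

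Run the marking procedure with the actions $A^*(s)$, taking $\mathrm{Dep}(s,a)$ to be the union of the supports in $\mathcal P^*(s,a)$. By induction, $(B^*)^k0$ is positive exactly at the states marked within $k$ rounds. These iterates increase, so $z(s')>0$ exactly when $s'$ is eventually marked. The circuit from App. A decides this. ∎
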